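# Simulating Deployment Data Under Any Covariate Shift: A Characterization up to Logarithms for Gaussian Hölder Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Generated data can replace deployment data for every learner when they can be converted into a sample that passes for deployment data. We determine, up to logarithmic factors, when this is possible in Hölder regression with Gaussian noise. Let $P$ and $Q$ be arbitrary known laws on $[0,1]^d$, and let the smoothness $s>0$ be arbitrary. Let $\sigma^\star$ be the least noise level $\sigma\ge1$ at which $N$ unit-noise examples from $P$ can be converted into $n$ examples from $Q$ with total variation error at most $1/4$. We prove
$$\mathcal K/\log(N+n)\ \lesssim\ \sigma^\star\ \lesssim\ \mathcal K\log^3(N+n),$$
where $\mathcal K$ is the value of a label-free convex program over linear smoothers and the constants depend only on $s$ and $d$. The result includes the range $s<d/2$, where we show that comparing Fisher information can give an answer that is wrong by a polynomial factor. It also characterizes task matching at equal noise, up to polylogarithmic overheads that include repeated labels, and gives a source allocation that minimizes $\sigma^\star$ up to logarithms.

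## 1 Introduction

A simulator produces covariates from one law, and the trained model is used under another. Anonymous (2027) studies this shift through the probabilities of task-space balls. That work certifies the risk of Nadaraya–Watson regression, but finds that the benefit of better coverage varies with the learner, the target, and the downstream decision. Its guarantee for arbitrary learners comes from task matching by rejection sampling. This costs $\|dQ/dP\|_\infty$ proposals per example, which may be infinite and takes no account of smoothness.

Risk bounds under covariate shift address one loss at a time (Kpotufe & Martinet, 2021; Pathak et al., 2022). Comparison of experiments addresses all bounded losses together. Its standard positive results, however, concern fixed-design linear models (Hansen & Torgersen, 1974) or regular designs with $s>d/2$ (Brown et al., 2002; Reiß, 2008). We ask: *Which property of a generator decides whether its data can replace deployment data for every learner at once?*

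There are three difficulties. A converter may be nonlinear and may choose its output locations after reading the labels. For $s\le d/2$, the randomness of the design does not disappear in a Gaussian approximation. Finally, a generator can be adequate for every test between two regression functions and still be inadequate for other decisions.

The answer is the existence of one linear smoother that is accurate, has bounded noise gain, and has rows and columns of bounded Huber norm. We make three contributions, all for known covariate laws and Gaussian noise:

- **A convex program determines the cost of conversion.** For all $P,Q,N,n,s,d$, its value equals the least output noise level $\sigma\ge1$ up to logarithms (Theorem 1).
- **Fisher information does not determine it.** We solve the program up to constants in two families and find polynomial gaps when $s<d/2$ (Theorem 2).
- **The program governs acquisition and allocation.** It characterizes equal-noise task matching with polylogarithmic overheads, including repeated labels (Corollary 1). Its sublevel sets are convex in the mixture weights (Proposition 2).

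## 2 Conversion Under a Fixed Deployment Law

**Statistical model.** Let $P,Q$ be Borel probability measures on $\mathcal Z=[0,1]^d$. Write $s=m+\beta$, with $m\ge0$ an integer and $0<\beta\le1$. For $f:\mathbb R^d\to\mathbb R$, let $\|f\|$ be the largest of the sup norms of its derivatives of order at most $m$ and the $\beta$-Hölder constants of those of order $m$. Put $\mathcal F=\{f:\|f\|\le1\}$. The two samples are
$$\begin{aligned}\text{source:}&\quad X_i\sim P,&&Y_i=f(X_i)+\xi_i,&&i\le N,\\ \text{deployment:}&\quad Z_j\sim Q,&&Y_j'=f(Z_j)+\sigma\zeta_j,&&j\le n.\end{aligned}$$
All covariates and noises are independent, and the noises are standard Gaussian.

**Converters.** A converter is a randomized map from source samples to $n$ labeled points. It may depend on $P$ and $Q$ but not on $f$. Its *error* is the supremum over $f\in\mathcal F$ of the total variation distance between its output and the deployment sample. Define
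$$\sigma^\star=\inf\{\sigma\ge1:\text{some converter has error at most }1/4\}.$$

A converter of error $\epsilon$ changes the risk of any learner, under any loss in $[0,1]$, by at most $\epsilon$. Conversely, suppose $1\le\sigma<\sigma^\star$. Le Cam's randomization criterion (Le Cam, 1986) then gives such a loss and a deployment-trained rule that no source-trained rule matches within $1/5$ at every $f$.

**The transfer index.** Put $\mu=NP$ and $\nu=nQ$, and write $\|\cdot\|_\mu,\|\cdot\|_\nu$ for the $L^2$ norms. A Borel kernel $k$, which may be signed, defines the smoother
$$Lu(z)=\int k(z,x)u(x)\,d\mu(x).$$
Let $H(t)=t^2/(1+|t|)$, a convex function of Huber type. Call $k$ *$\kappa$-admissible* if

- **(K1)** $\|f-Lf\|_\nu\le\kappa$ for every $f\in\mathcal F$;
- **(K2)** $\|Lu\|_\nu\le\kappa\|u\|_\mu$ for every bounded Borel $u$;
- **(K3)** $\int H(k(z,x)/\kappa)\,d\mu(x)\le1$ for every $z$;
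- **(K4)** $\int H(k(z,x)/\kappa)\,d\nu(z)\le1$ for every $x$.

The *transfer index* is
$$\mathcal K=\mathcal K_{N,n}(P,Q)=\inf\{\kappa\ge1:\text{some kernel is }\kappa\text{-admissible}\}.$$
The admissible pairs $(k,\kappa)$ form a convex set. The zero kernel shows that $\mathcal K\le\sqrt n$. Throughout, $M=N+n$ and $\ell=\log(eM)$.

## 3 A Linear Certificate Controls Conversion

**Theorem 1 (Cost of conversion).** *[all $s>0$, $d\ge1$, $P$, $Q$, and $N,n\ge1$]*

(a) *If some converter has error at most $1/4$ at noise level $\sigma\ge1$, then $\mathcal K\le C_{s,d}\,\sigma\ell$.*

(b) *For $0<\epsilon\le1/4$ and $\sigma\ge C_{s,d,\epsilon}\,\mathcal K\ell^3$, some converter has error at most $\epsilon$.*

*In particular, $c_{s,d}\,\mathcal K/\ell\le\sigma^\star\le C_{s,d}\,\mathcal K\ell^3$.*

**Interpretation.** Conditions (K1) and (K2) bound bias and noise gain. The other two reflect the fact that examples arrive as separate points. Condition (K3) limits what one output can demand from the source, and (K4) limits how heavily one source example can be reused.

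The two regimes of $H$ correspond to two operations. Large entries of $k$ are implemented by relocating individual examples, and small entries by pooling many examples. By part (a), no other converter improves on this combination by more than a factor $O(\ell^4)$. The proofs are in Sections B.1 and B.2.

## 4 Enough Information, Inadequate Data

The Fisher information of the source sample in direction $f$ is $\|f\|_\mu^2$. Tests between two regression functions therefore suggest the index
$$\mathcal T=\sup_{f\in\mathcal F}\frac{\|f\|_\nu}{1+\|f\|_\mu}.$$
Conditions (K1) and (K2) give $\mathcal T\le\mathcal K$. The reverse inequality fails.

**Theorem 2 (Two evaluations of the index).** *Implied constants depend only on $s,d$.*

(a) *[uniform design] If $P=Q$ is uniform and $n\ge N$, then $\mathcal T\le\sqrt{n/N}$ and*
$$\mathcal K\asymp\sqrt{n/N}+\min\big\{n/N,\ \sqrt n\,N^{-2s/(2s+d)}\big\}.$$

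(b) *[$1<s<d/2$; large $n$] Put $\gamma=\dfrac{\beta(d-2s)}{2s(d+2\beta)}$. There are laws $P,Q$, depending on $n$, and a budget $N\asymp n^{1+2\gamma}$ for which $\mathcal T\lesssim1$ and $\mathcal K\asymp n^\gamma$.*

**Interpretation.** Part (a) trades a few examples for many noisier ones. If $s\ge d/2$, the output information $n/\sigma^{\star2}$ equals $N$ up to powers of $\ell$. If $s<d/2$ and $n\ge N^{2d/(2s+d)}$, it is only $N^{4s/(2s+d)}$, again up to powers of $\ell$. The binding constraint is (K4).

In part (b), the generator makes short strokes from many waypoints, and deployment requires longer strokes. The total information is sufficient, but too little of it lies near any one waypoint. The binding constraint is (K3).

## 5 From Conversion to Acquisition and Allocation

### 5.1 Task matching

Write $(N,r)\to n$ if $N$ source covariates, each with $r$ independent unit-noise labels, can be converted into $n$ *unit-noise* deployment examples with error at most $1/4$.

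**Corollary 1 (Equal noise).** *[repeated labels allowed] There is $C=C_{s,d}$ such that:*

(a) *If $(N,r)\to n$, then $\mathcal K\le C\sqrt r\,\ell$.*

(b) *If $\Lambda=\lceil(2\mathcal K\ell)^C\rceil\le n$, then $(\Lambda N,\Lambda)\to\lfloor n/\Lambda\rfloor$.*

Changing $N$ or $n$ by a polylogarithmic factor changes $\mathcal K$ by at most a polylogarithmic factor. Thus equal-noise matching, with polylogarithmic overheads in both sample sizes and in repetitions, is possible exactly when $\mathcal K$ is polylogarithmic.

The ball-mass ratio of Anonymous (2027) is
$$D(h)=\operatorname*{ess\,sup}_{z\sim Q}\frac{Q(\mathbb B_h(z))}{P(\mathbb B_h(z))}.$$
In that work it is a lower bound on the cost of exact rejection. For conversion it gives an upper bound.

**Proposition 1 (Ball masses suffice).** *[$s\le1$] For every $h>0$,*
$$\mathcal K\le C_d\big(1+nD(h)/N+\sqrt n\,h^s\big).$$

Hence $N\ge nD(n^{-1/(2s)})$ gives $\sigma^\star\lesssim\ell^3$, even if $P$ and $Q$ are mutually singular.

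### 5.2 Source allocation

**Proposition 2 (Mixtures).** *[any number of sources] If $P_\alpha=\sum_{i\le K}\alpha_iP_i$ is a mixture, then*
$$\mathcal K_{N,n}(P_\alpha,Q)\le\max_i\mathcal K_{N,n}(P_i,Q).$$
*Hence $\alpha\mapsto\mathcal K_{N,n}(P_\alpha,Q)$ has convex sublevel sets. Weights that minimize it within a factor of two minimize $\sigma^\star$ within a factor $C_{s,d}\,\ell^4$.*

**Interpretation.** These weights can be chosen before the learner or the loss is known. Moreover, if each source is adequate alone at budget $N$, then every mixture is adequate at the same total budget, up to a factor $O(\ell^4)$ in noise. This holds even when $K\gg N$.

## 6 Related Work

**Covariate shift.** Transfer exponents (Kpotufe & Martinet, 2021), ball probabilities (Pathak et al., 2022), transfer functions (Zamolodtchikov, 2026), and moduli of transfer (Hanneke & Kpotufe, 2024) describe prediction risk. The index $\mathcal T$ is a relative of the last of these. Block & Polyanskiy (2023) determine the cost of approximate rejection sampling, in which the output must be one of the input points.

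**Comparison of experiments.** Hansen & Torgersen (1974) treat linear normal experiments, which for known variance are ordered by their information matrices. Brown & Low (1996), Brown et al. (2002), and Reiß (2008) prove equivalence with white noise for regular designs above the threshold $s=d/2$. Brown & Zhang (1998) show that equivalence can fail at the threshold, and Theorem 2(a) quantifies an obstruction of that kind. Sample amplification (Axelrod et al., 2020) enlarges a sample without changing its law. We know of no earlier two-sided comparison that covers arbitrary random designs at every smoothness.

**Tools.** Our lower bound adapts the integration by parts behind the van Trees inequality (Gill & Levit, 1995). Its use of duality and Gaussian priors follows Juditsky & Nemirovski (2018). The mixture of $L^1$ and $L^2$ norms is classical for sums of independent variables (Johnson & Schechtman, 1989). Nearly positive signed kernels are used for reductions between experiments by Lou et al. (2024). The two-stage bound for a sampled matrix is in the manner of Rudelson & Vershynin (2007).

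## 7 Scope and Conclusion

**Scope.** The covariate laws are known, the noise is Gaussian, and the output is at least as noisy as the input. The two bounds differ by a factor $\ell^4$. They therefore do not decide whether conversion is possible with equal noise, one label per point, and no overhead. We make no running-time claim.

**Conclusion.** In this model, and up to logarithms, a generator can replace deployment data for every learner exactly when one smoother satisfies four convex constraints. For $s<d/2$, the row and column constraints can matter by polynomial factors.

## A Notation and Standing Facts

Constants $C,c$ depend only on $s,d$, and in Section B.2 also on $\epsilon$. For matrices, $\|\cdot\|$ is the operator norm. We use four elementary facts.

**(F1) Products.** The Hölder norm satisfies $\|fg\|\le C\|f\|\|g\|$.

**(F2) Changing the target.** By Pinsker's inequality, replacing $f$ by $f'$ moves the source law by at most $\|f-f'\|_\mu/2$ in total variation. It moves the deployment law by at most $\|f-f'\|_\nu/(2\sigma)$.

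**(F3) Scaling.** Let $k$ be $\kappa$-admissible for $(\mu,\nu)$, and let $a,b\ge1$. Since $H(t/b)\le H(t)/b$, the kernel $ak$ is $ab\kappa$-admissible for $(\mu/a,b\nu)$, and $k/a$ is $\kappa$-admissible for $(a\mu,\nu/b)$. Both define the same smoother as $k$. Each of (K1)–(K4) scales separately in this way.

**(F4) Splitting.** We have $\frac12\min(|t|,t^2)\le H(t)\le\min(|t|,t^2)$. A row or column with $L^1$ or $L^2$ norm at most $\kappa$ therefore satisfies its constraint.

Conversely, assume (K2)–(K4), and put $k_1=k\mathbf 1\{|k|>\kappa\}$ and $k_2=k-k_1$. Rows and columns of $k_1$ have $L^1$ norm at most $2\kappa$. Those of $k_2$ have squared $L^2$ norm at most $2\kappa^2$. By Schur's test, the associated smoothers $L_1,L_2$ have norms at most $2\kappa$ and $3\kappa$ from $L^2(\mu)$ to $L^2(\nu)$.

**Lemma 1 (Finite resolution).** *There is a partition of $\mathcal Z$ into $J$ cubic cells, with $\log J\le C\ell$, having the following properties. Let $\bar f$ be the cellwise constant function equal to $f$ at the cell centers, and let $\bar{\mathcal F}=\{\bar f:f\in\mathcal F\}$.*

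(i) *$\sup_{\mathcal Z}|f-\bar f|\le\|f\|/(100\sqrt M)$.*

(ii) *If $\sum_{i\le r}\|f_i\|^2\le1$ and $g\sim\mathcal N(0,I_r)$, then $\sum_ig_i\bar f_i\in T_0\bar{\mathcal F}$ with probability at least $0.99$, where $T_0=C\sqrt\ell\ge1$.*

*Proof.* Cells of side $\asymp M^{-1/(2\min(s,1))}$, with a small enough constant, give (i).

For (ii) we use Whitney's extension theorem (Stein, 1970, Chapter VI). Suppose polynomials $p_x$ of degree at most $m$, indexed by the centers, satisfy
$$|\partial^\alpha p_x(x)|\le A,\qquad |\partial^\alpha(p_x-p_y)(x)|\,|x-y|^{|\alpha|-s}\le A\qquad(|\alpha|\le m,\ x\ne y).$$
Then they are the Taylor polynomials of a function of norm at most $CA$.

Take the Taylor polynomials of $\sum_ig_if_i$. The $O(J^2)$ displayed quantities are absolute values of centered Gaussians, with variance at most $C$ by Taylor's theorem. A union bound gives $A=C\sqrt\ell$ with probability $0.99$. ∎

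## B Proofs

### B.1 Every converter yields a smoother

Fix a converter of error at most $1/4$ at level $\sigma\ge1$. By (F2) and Lemma 1(i), its error on $\bar{\mathcal F}$ is at most $0.26$.

We first show that
$$\|f\|_\nu\le20\sigma(\|f\|_\mu+1)\qquad(f\in\bar{\mathcal F}).\tag{1}$$
Put $u=f/(4\|f\|_\mu+4)$. The source laws at $0$ and $u$ are within $1/8$, so the deployment laws are within $0.645$. Their Hellinger affinity is therefore at least $0.355$. It equals
$$\Big(\int e^{-u^2/(8\sigma^2)}dQ\Big)^n\le e^{-\|u\|_\nu^2/(16\sigma^2)}.$$
Hence $\|u\|_\nu\le5\sigma$, which proves (1).

For scalar or vector functions, define the noise sums
$$S(u)=\sum_{i\le N}u(X_i)\xi_i,\qquad S'(w)=\sum_{j\le n}w(Z_j)\zeta_j.$$

**Lemma 2 (Information inequality for converters).** *Let $\Phi,\Gamma:\mathcal Z\to\mathbb R^r$ be cellwise constant, with $\|\Gamma\|_\nu\le1$. Assume that $\langle\Phi,v\rangle\in|v|\bar{\mathcal F}$ for all $v$, and that $\langle\Phi,g\rangle\in\bar{\mathcal F}$ with probability at least $0.99$ for standard Gaussian $g$. Let $\Omega\ge0$ be the maximum of $\mathbb E\langle U,V\rangle$ over couplings of $U=S(\Phi)$ and $V=S'(\Gamma)$. Then*
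$$\Theta:=\langle\Gamma,\Phi\rangle_\nu\le C_0\,\sigma(\Omega+1)$$
*for an absolute constant $C_0\ge1$.*

*Proof.* Put $A=1000$, and note that $|\Phi|\le1$.

**Step 1 (a convex set that usually contains $V$).** By Kantorovich duality for quadratic cost (Villani, 2003, Chapter 2), there are lower semicontinuous convex functions $\psi,\varphi$ with
$$\langle u,v\rangle\le\varphi(u)+\psi(v),\qquad\mathbb E\varphi(U)+\mathbb E\psi(V)=\Omega.$$
Both laws are symmetric, so we may replace the functions by their even parts. Shift them by opposite constants so that $\psi(0)=0$. Both are then nonnegative.

The set $D=\{v:\psi(v)\le A(\Omega+1),\ |v|\le A\}$ is closed, convex, and symmetric. It satisfies
$$\mathbb P(V\notin D)\le2/A,\qquad\mathbb E\sup_{v\in D}\langle U,v\rangle\le2A(\Omega+1).\tag{2}$$

Let $v\in D$ and $u=\langle\Phi,v\rangle$. Then $\mathbb ES(u)^2=\|u\|_\mu^2$ and $\mathbb ES(u)^4\le3\|u\|_\mu^4+3|v|^2\|u\|_\mu^2$. If $\|u\|_\mu\ge|v|$, Hölder's inequality gives $\|u\|_\mu\le\sqrt6\,\mathbb E|S(u)|$. In either case, (1) and (2) yield
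$$\|\langle\Phi,v\rangle\|_\nu\le\lambda:=140A\sigma(\Omega+1)\qquad(v\in D).\tag{3}$$

**Step 2 (typical deployment samples).** In this step $(Z,\zeta,g)$ has the ideal law $Q^n\otimes\mathcal N(0,I_{n+r})$. Let $\mathbf\Phi,\mathbf\Gamma$ be the $n\times r$ matrices with rows $\Phi(Z_j),\Gamma(Z_j)$. Thus $V=\mathbf\Gamma^\top\zeta$.

Let $E$ be the event $\mathbb P(V\in D\mid Z)\ge0.9$. By (2), $\mathbb P(E^c)\le20/A$.

Put $q(z)=\|\langle\Phi,\Gamma(z)\rangle\|_\nu^2$. Given $Z$, the Gaussian quadratic form $\|\langle\Phi,V\rangle\|_\nu^2$ has mean $\sum_jq(Z_j)$. By the Paley–Zygmund inequality, it is at least a quarter of its mean with probability at least $3/16$. So (3) gives $\sum_jq(Z_j)\le4\lambda^2$ on $E$.

For each $i$, bound $\mathbf 1_E$ by the indicator of $\sum_{j\ne i}q(Z_j)\le4\lambda^2$ and integrate over $Z_i$. This gives
$$\mathbb E\Big[\mathbf 1_E\sum_{j\ne i}\langle\Phi(Z_i),\Gamma(Z_j)\rangle^2\Big]\le4\lambda^2/n.$$
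The terms with $j=i$ have total expectation at most $1$. Therefore
$$\mathbb E[\mathbf 1_E|\mathbf\Phi V|^2]=\mathbb E[\mathbf 1_E\|\mathbf\Phi\mathbf\Gamma^\top\|_F^2]\le5\lambda^2.$$
Each of $\|\mathbf\Gamma\|_F$, $|\mathbf\Gamma g|$, $\langle V,g\rangle$, and $\operatorname{tr}(\mathbf\Gamma^\top\mathbf\Phi)-\Theta$ has second moment at most $1$.

Call $Z$ *good* if $E$ holds and
$$\operatorname{tr}(\mathbf\Gamma^\top\mathbf\Phi)\ge\Theta-A,\qquad\|\mathbf\Gamma\|_F\le A,\qquad\|\mathbf\Phi\mathbf\Gamma^\top\|_F\le A\lambda.$$
Define
$$G_Z=\{(\zeta,g):V\in D,\ |\mathbf\Phi V|\le A\lambda,\ |\mathbf\Gamma g|\le A,\ |\langle V,g\rangle|\le A\}.$$
Set $\chi=(1-\operatorname{dist}((\zeta,g),G_Z))_+$ for good $Z$, and $\chi=0$ otherwise. By Markov's inequality, $\chi=1$ with ideal probability at least $0.9$.

For good $Z$, the closed symmetric convex set $\{\zeta:\mathbf\Gamma^\top\zeta\in D\}$ contains the unit ball. Otherwise it would lie in a slab of half-width less than one, whose Gaussian measure is below $0.9$. Perturbing a point of $G_Z$ by a vector of length at most one now shows that, wherever $\chi>0$,
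$$V\in2D,\qquad|\mathbf\Phi V|\le2A\lambda,\qquad|\langle V,g\rangle|\le4A.\tag{4}$$

**Step 3 (integration by parts).** Draw $g\sim\mathcal N(0,I_r)$, generate a source sample with regression function $\langle\Phi,g\rangle$, and run the converter. From its output $(Z,Y')$ define $\zeta=(Y'-\mathbf\Phi g)/\sigma$, and define $V$ and $\chi$ as in Step 2.

The law of $(Z,\zeta,g)$ is within $0.27$ of the ideal law, so $\mathbb E\chi\ge1/2$. The variable $U=S(\Phi)$ has exactly its original law.

Given the source sample and the output, $g$ has density proportional to
$$\exp\Big(-\tfrac12|g|^2-\tfrac12\sum_i(Y_i-\langle\Phi(X_i),g\rangle)^2\Big).$$
Its logarithmic gradient is $U-g$. As a function of $g$, the field $\chi V$ is bounded and Lipschitz. Moreover,
$$\operatorname{div}_gV=-\operatorname{tr}(\mathbf\Gamma^\top\mathbf\Phi)/\sigma,\qquad|\langle\nabla_g\chi,V\rangle|\le\big(|V|+|\mathbf\Phi V|/\sigma\big)\mathbf 1\{\chi>0\}\quad\text{a.e.}$$
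Integration by parts gives
$$\sigma^{-1}\,\mathbb E[\chi\operatorname{tr}(\mathbf\Gamma^\top\mathbf\Phi)]=\mathbb E[\chi\langle V,U\rangle]-\mathbb E[\chi\langle V,g\rangle]+\mathbb E\langle\nabla_g\chi,V\rangle.$$
If $\Theta>A$, then (2) and (4) imply
$$\frac{\Theta-A}{2\sigma}\le4A(\Omega+1)+6A+\frac{2A\lambda}{\sigma}.$$
Substituting the value of $\lambda$ proves the lemma. ∎

*Proof of Theorem 1(a).* **Step 1 (candidate kernels).** Every coupling of $(X,\xi)$ with $(Z,\zeta)$ defines a kernel
$$k(z,x)=\frac{\mathbb E[S'(\mathbf 1_b)S(\mathbf 1_a)]}{\nu(b)\mu(a)}\qquad(x\in a,\ z\in b),$$
where $a,b$ are cells. We set $k=0$ if either mass vanishes. These kernels form a compact convex set $\mathcal L$ in a finite-dimensional space.

For cellwise constant $u,w$, we have $\langle w,Lu\rangle_\nu=\mathbb E[S'(w)S(u)]$. Hence $L$ has norm at most one. Every coupling of $U$ and $V$ lifts to a coupling of the underlying samples, so in Lemma 2
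$$\Omega=\max_{k\in\mathcal L}\langle\Gamma,L\Phi\rangle_\nu.$$

**Step 2 (one kernel for all targets).** Put $\kappa_0=C_0\sigma$. Let $\pi$ be a probability on $f_1,\dots,f_r\in\mathcal F$, and set $\Phi=(\sqrt{\pi_i}\,\bar f_i)_i/T_0$. By Cauchy–Schwarz and Lemma 1(ii), Lemma 2 applies to $\Phi$. The minimax theorem gives
$$\min_{k\in\mathcal L}\Big(\sum_i\pi_i\|\bar f_i-\kappa_0L\bar f_i\|_\nu^2\Big)^{1/2}=T_0\max_{\|\Gamma\|_\nu\le1}(\Theta-\kappa_0\Omega)\le T_0\kappa_0,$$
where $\Gamma$ ranges over cellwise constant functions.

The sum is convex and continuous in $k$, and affine in $\pi$. A second application of the minimax theorem gives a single $k\in\mathcal L$ with $\|\bar f-\kappa_0L\bar f\|_\nu\le T_0\kappa_0$ for all $f\in\mathcal F$. By Lemma 1(i),
$$\sup_{f\in\mathcal F}\|f-\kappa_0Lf\|_\nu\le C\sigma\sqrt\ell.\tag{5}$$

**Step 3 (rows and columns).** Let $b$ be a cell with $\nu(b)\ge1/J$. Put $p=\max(2,\log J)$, and let $p'$ be its conjugate exponent. The first and second absolute moments of $S'(\mathbf 1_b)$ are at most $\nu(b)$, so its $p'$-th moment is too.

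Let $u$ be cellwise constant, with $|u|\le1$ and $\|u\|_\mu\le1$. Then
$$\mathbb Ee^{\pm S(u)}\le\exp\int(e^{u^2/2}-1)\,d\mu\le e,$$
so $\|S(u)\|_{L^p}\le Cp$. For $z\in b$, Hölder's inequality gives
$$|Lu(z)|\le Cp\,\nu(b)^{-1/p}\le B:=C\ell.$$

Now let $u$ be $k(z,\cdot)/B$ clipped to $[-1,1]$, and put $I=\int\min(|k(z,\cdot)|/B,\ k(z,\cdot)^2/B^2)\,d\mu$. By homogeneity,
$$I=Lu(z)/B\le\max(1,\|u\|_\mu)\le\max(1,\sqrt I).$$
Thus $I\le1$. The same argument bounds the columns indexed by cells with $\mu(a)\ge1/J$.

Set all remaining rows and columns to zero. On each side their total mass is at most one. This adds at most $1+\kappa_0$ to (5) and does not increase the operator norm. The resulting kernel $\kappa_0k$ is $C\sigma\ell$-admissible. ∎

### B.2 Every smoother yields a converter

The next lemma replaces the sampling noise of a Poisson sum by Gaussian noise of known covariance. Its bound does not involve the dimension.

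**Lemma 3 (Gaussianization).** *Fix $T\ge1$ and $\omega>0$. There is a randomized map on finite configurations in $\mathbb R^p$ with the following property. Let $(v_i)$ be a Poisson process whose unknown intensity $\lambda$ has finite mass $|\lambda|$ and is supported in $\{|v|\le\omega\}$. Put $\theta=\int v\,d\lambda$. Then the output is within*
$$\mathbb P\Big(\big\|\textstyle\sum_iv_iv_i^\top\big\|>\omega^2\Big)+\exp\big(|\lambda|e^{-T^2/2}\big)-1$$
*of $\mathcal N(\theta,2T^2\omega^2I)$ in total variation.*

*Proof.* Let $\varrho$ be the signed measure with density $1+w/T^2$ with respect to $\mathcal N(0,T^2)$. Its Fourier transform is $(1+\mathrm it)e^{-T^2t^2/2}$. Clipping $w/T^2$ to $[-1,1]$ gives a probability measure $\varrho_+$ with $\|\varrho-\varrho_+\|_1\le e^{-T^2/2}$.

For a configuration $\mathbf v$ with $\Sigma=\sum_iv_iv_i^\top\preceq2\omega^2I$, let $\Pi_{\mathbf v}$ be the law of
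$$\sum_iW_iv_i+T(2\omega^2I-\Sigma)^{1/2}\xi,$$
where $W_i\sim\varrho_+$ and $\xi\sim\mathcal N(0,I)$ are independent. The map samples from $\Pi_{\mathbf v}$ if $\|\Sigma\|\le\omega^2$, and returns $0$ otherwise.

Replacing $\varrho_+$ by $\varrho$ gives a signed measure $\tilde\Pi_{\mathbf v}$ with
$$\|\tilde\Pi_{\mathbf v}-\Pi_{\mathbf v}\|_1\le(1+e^{-T^2/2})^{\#\mathbf v}-1.$$
Its Fourier transform is $e^{-T^2\omega^2|u|^2}\prod_i(1+\mathrm i\langle u,v_i\rangle)$.

Give the points independent uniform arrival times $t_i\in[0,1]$. By the exponential formula for Poisson processes,
$$e^{-\mathrm it\langle u,\theta\rangle}\prod_{t_i\le t}(1+\mathrm i\langle u,v_i\rangle)$$
is a mean-one martingale in $t$. It is dominated by the integrable variable $(1+\omega|u|)^{\#\mathbf v}$.

Let $t^*$ be the first time the partial sum of $v_iv_i^\top$ has norm above $\omega^2$, with $t^*=1$ if this never happens. The stopped configuration $\mathbf v^*$ has $\Sigma\preceq2\omega^2I$. Optional stopping and uniqueness of Fourier transforms give the exact identity
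$$\mathcal N(\theta,2T^2\omega^2I)=\mathbb E\big[\tilde\Pi_{\mathbf v^*}*\delta_{(1-t^*)\theta}\big].$$
Replacing $\tilde\Pi$ by $\Pi$ costs at most $\exp(|\lambda|e^{-T^2/2})-1$. When the full sum has norm at most $\omega^2$, the measure inside the expectation then equals $\Pi_{\mathbf v}$. ∎

**Proposition 3 (The converter).** *Let $k$ be cellwise constant and satisfy (K2)–(K4) with $1\le\kappa\le6\sqrt M$. Put $T=C_1\sqrt\ell$, and let $\sigma\ge C_2\kappa\ell^3$, where $C_1$ and then $C_2$ are sufficiently large constants. There is a converter whose total variation error at every Borel $f$ with $|f|\le1$ is at most*
$$\frac\epsilon2+C\sup_{|y|\le T}\|g_y-Lg_y\|_\nu,\qquad g_y=\exp\Big(\frac{yf}\sigma-\frac{f^2}{2\sigma^2}\Big)-1.$$
*The constant $C$ does not depend on $C_2$. The statement remains true, with the same $\ell$ and partition, if $n$ is decreased.*

*Proof.* **Step 1 (Poissonization).** Take large constants $a,b$. Except with probability $\epsilon/10$, the source sample supplies two independent labeled Poisson samples of intensity $\mu/a$. Except with probability $\epsilon/10$, a Poisson sample of intensity $b\nu$ contains $n$ points, which we select in random order.

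By (F3), we may rename these intensities $\mu,\nu$ and enlarge $\kappa$ by a constant factor. Divide the deployment labels by $\sigma$. We must now produce a Poisson process with intensity
$$(1+g_y(z))\,\phi(y)\,dy\,d\nu(z),$$
where $\phi$ is the standard Gaussian density.

Write $d\pi=\mathbf 1\{|y|\le T\}\phi(y)\,dy\,d\nu(z)$ and $\delta=e^{-T^2/4}$. The choice of $C_1$ makes $M\delta$ as small a constant as we need.

**Step 2 (an unbiased estimate of $g_y$).** Put $\rho=1/\sigma$ and
$$R(y,Y)=(1-\rho^2)^{-1/2}\exp\Big(\frac{2\rho yY-\rho^2(y^2+Y^2)}{2(1-\rho^2)}\Big)-1.$$
Then $(1+R)\phi(y)$ is the density of $\mathcal N(\rho Y,1-\rho^2)$. Hence $\mathbb ER(y,Y)=g_y(x)$ for $Y\sim\mathcal N(f(x),1)$.

Let $\tilde R=R\,\mathbf 1\{|Y|\le T\}$, and let $\tilde g_y(x)$ be its expectation. For $|y|\le T$ we have $|R|\le2e^{|Y|}$, so $|\tilde g_y-g_y|\le C\delta$.

Expanding the exponential writes $\tilde R=\sum_la_l(y)b_l(Y)$ for $|y|\le T$, with
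$$\sum_l\|a_l\|_\infty\|b_l\|_\infty\le\eta:=CT^2/\sigma.$$
Thus $|\tilde R|\le\eta$. Also, entrywise multiplication by any matrix $(\tilde R(y_j,Y_i))$ multiplies operator norms by at most $\eta$. Split $k=k_1+k_2$ as in (F4).

**Step 3 (relocation).** Move each point $(x,Y)$ of the first source sample independently to $(z,y)$, with $\pi$-density
$$\eta|k_1(z,x)|+k_1(z,x)\tilde R(y,Y).$$
Delete it with the remaining probability. This is possible because the density is nonnegative and has mass at most $4\eta\kappa\le1$.

Add an independent Poisson process with $\pi$-density $\frac12-\eta\int|k_1(z,x)|\,d\mu(x)\ge0$. The result is exactly Poisson, with $\pi$-density $\frac12+L_1\tilde g_y(z)$.

**Step 4 (a sampled matrix).** Draw candidate points $(z_j,y_j)$ from an independent Poisson process of intensity $\pi$. Let $(x_i,Y_i)$ be the second source sample. We claim that, except with probability $\epsilon/10$,
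$$\max_x\sum_jk_2(z_j,x)^2\le C\kappa^2\ell,\qquad\big\|(k_2(z_j,x_i))_{j,i}\big\|\le C\kappa\ell.\tag{6}$$

We use the matrix Chernoff bound (Tropp, 2012). Consider a sum of independent positive semidefinite $J\times J$ matrices. If each summand and the mean of the sum have norm at most $\Delta$, then the norm of the sum exceeds $t\Delta$ with probability at most $J(e/t)^t$, for $t\ge1$. The bound passes to Poisson sums by binomial approximation. We take $t=C\ell$.

The scalar case and a union bound over the $J$ columns give the first part of (6).

View $k_2$ as a $J\times J$ matrix. Let $D_\mu,D_X,D_Z$ be the diagonal matrices of cell masses, source counts, and candidate counts. The matrix $D_\mu^{1/2}k_2^\top D_Zk_2D_\mu^{1/2}$ is a sum over candidates, with $\Delta=9\kappa^2$ by (F4). Hence $\|D_Z^{1/2}k_2D_\mu^{1/2}\|^2\le C\kappa^2\ell$.

Given such candidates, $D_Z^{1/2}k_2D_Xk_2^\top D_Z^{1/2}$ is a sum over source points, with $\Delta=C\kappa^2\ell$. Its norm is the squared norm of the sampled matrix. This proves (6).

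**Step 5 (pooling).** Given the candidates, the vectors
$$v_i=\big(k_2(z_j,x_i)\tilde R(y_j,Y_i)\big)_j$$
form a Poisson process. The mean of their sum has coordinates $\theta_j=L_2\tilde g_{y_j}(z_j)$.

Apply Lemma 3 with $\omega=C\eta\kappa\ell$, using (6) and Step 2. Up to a total error of $\epsilon/10+CM\delta$, we obtain conditionally independent variables $G_j\sim\mathcal N(\theta_j,\tau^2)$, where $\tau=\sqrt2\,T\omega$. Since $\tau T\le CT^4\kappa\ell/\sigma$, the choice of $C_2$ ensures $\tau T\le1/4$.

Keep candidate $j$ with probability $\frac12+G_j$, clipped to $[0,1]$. With exactly Gaussian $G_j$, the kept points are Poisson with $\pi$-density $\psi(L_2\tilde g_y(z))$, where
$$\psi(t)=\mathbb E\big[\operatorname{clip}_{[0,1]}(\tfrac12+t+\tau\xi)\big],\qquad\xi\sim\mathcal N(0,1).$$
The function $\psi$ is 1-Lipschitz, and $|\psi(t)-\frac12-t|\le\delta$ for $|t|\le1/4$.

**Step 6 (superposition).** Merge the outputs of Steps 3 and 5. Put $t=g_y-L_1\tilde g_y$, so that $|t|\le CT/\sigma+2\kappa\eta\le1/4$. Comparing $\psi(L_2\tilde g_y)$ with $\psi(t)$ gives
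$$\big|\tfrac12+L_1\tilde g_y+\psi(L_2\tilde g_y)-(1+g_y)\big|\le|L\tilde g_y-g_y|+\delta.$$
By (K2), the $L^2(\nu)$ norm of the right side is at most $\|Lg_y-g_y\|_\nu+CM\delta$.

The total variation distance between two Poisson processes is at most the $L^2$ distance between the square roots of their intensities. Here $1+g_y\ge1/2$ for $|y|\le T$. The desired process has a point with $|y|>T$ with probability at most $CM\delta$. Adding the errors proves the proposition. ∎

*Proof of Theorem 1(b).* Take a $2\mathcal K$-admissible kernel. Average it over pairs of cells with respect to $\nu\otimes\mu$, setting it to zero on null pairs. Jensen's inequality preserves (K2)–(K4). By (K2) and Lemma 1(i), the averaged kernel also satisfies (K1) with $\kappa=6\mathcal K\le6\sqrt M$.

For $f\in\mathcal F$ and $|y|\le T$, (F1) and the exponential series give $\|g_y\|\le CT/\sigma$. So (K1) gives $\|g_y-Lg_y\|_\nu\le C\kappa T/\sigma$. For large $C_2$, Proposition 3 yields error at most $\epsilon$. ∎

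### B.3 Evaluating the index

Let $k$ be $\kappa$-admissible, and suppose every signed sum $\sum_j\pm f_j$ lies in $\mathcal F$. Averaging (K1) over the signs gives $\sum_j\|f_j-Lf_j\|_\nu^2\le\kappa^2$. Put $E=\sum_j\|f_j\|_\nu^2$. By Cauchy–Schwarz,
$$\kappa\ge\sqrt E/2\qquad\text{or}\qquad\sum_j\langle f_j,Lf_j\rangle_\nu\ge E/2.\tag{7}$$
Write $[u]_\mu=\|u\|_{L^\infty(\mu)}+\|u\|_\mu$, and define $[u]_\nu$ likewise. By (F4),
$$|\langle u,Lu\rangle_\nu|\le2\kappa\min\big\{\|u\|_{L^1(\nu)}[u]_\mu,\ [u]_\nu\|u\|_{L^1(\mu)}\big\}.\tag{8}$$

*Proof of Theorem 2(a).* The bound on $\mathcal T$ is immediate.

Let $L$ be the orthogonal projection onto piecewise polynomials of degree at most $m$ on a grid of side $h$. Its kernel is bounded by $Ch^{-d}/N$ and vanishes between different cubes. Its operator norm is $\sqrt{n/N}$, and its bias is at most $C\sqrt n\,h^s$. Its rows have $L^1$ norm at most $C$. Its columns have $L^1$ norm at most $Cn/N$ and $L^2$ norm at most $C\sqrt n\,h^{-d/2}/N$.

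Taking either $h$ very small or $h=1/\lceil N^{2/(2s+d)}\rceil$ proves the upper bound.

For the lower bound, $f\equiv1$ gives $\mathcal K\ge\mathcal T\ge\frac12\sqrt{n/N}$. Next take the second value of $h$, and place a smooth bump of height $ch^s$ inside each cube. Then $E\asymp nh^{2s}$. The second bound in (8) gives
$$\sum_j\langle f_j,Lf_j\rangle_\nu\le C\kappa Nh^{2s}\big(1+\sqrt{nh^d}\big).$$
By (7), $\kappa\gtrsim\min\{\sqrt n\,h^s,\ n/N,\ \sqrt n\,h^{-d/2}/N\}$. The first and third terms both have order $\sqrt n\,N^{-2s/(2s+d)}$. ∎

*Proof of Theorem 2(b).* Here $m\ge1$. Put $A=n^\gamma$, $t=n^{-1/(2s)}$, and $\vartheta=tA^{-1/m}$. Choose $h\asymp tA^{1/\beta}$ with $1/h$ an integer, and set $N=h^{-d}$. The definition of $\gamma$ gives $N\asymp nA^2$.

Let $x_j$ be the centers of the $N$ cubes of side $h$. Let $P$ be uniform on the points $x_j+i\vartheta e_1$, $0\le i\le m$. Let $Q$ be uniform on the points $x_j+te_1$.

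Lagrange extrapolation provides weights $|w_i|\le C(t/\vartheta)^m=CA$ such that, for $f\in\mathcal F$,
$$\Big|f(x_j+te_1)-\sum_iw_if(x_j+i\vartheta e_1)\Big|\le C(t^s+A\vartheta^s)\le Cn^{-1/2}.$$
This smoother has bias at most $C$ and operator norm at most $CA\sqrt{n/N}\le C$. Hence $\mathcal T\le C$. Its rows and columns have $L^1$ norm at most $CA$, so $\mathcal K\le CA$.

For the lower bound, take a smooth $\varphi$ supported in $(-\frac12,\frac12)^d$ and equal to $x_1^m$ near the origin. Put $f_j=ch^s\varphi((\cdot-x_j)/h)$. For large $n$, its value at its deployment point is $a=ch^\beta t^m\asymp A/\sqrt n$. Its values at source points are at most $Ca/A$, and each cube has $\mu$-mass one.

Thus $E=na^2\asymp A^2$, and the first bound in (8) gives $\sum_j\langle f_j,Lf_j\rangle_\nu\le C\kappa E/A$. Both alternatives in (7) imply $\kappa\gtrsim A$. ∎

### B.4 Acquisition and allocation

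*Proof of Corollary 1.* (a) The variable $Y_i/\sqrt r$ has the law of the average of $r$ unit-noise labels for $f/\sqrt r\in\mathcal F$. By sufficiency, we can generate those $r$ labels from it. Run the given converter and multiply its labels by $\sqrt r$. Theorem 1(a) now applies with $\sigma=\sqrt r$.

(b) Use the kernel from the proof of Theorem 1(b), with $\epsilon=1/10$ and $\sigma=\lceil C_2\kappa\ell^3\rceil$. Put $\nu'=\lfloor n/\Lambda\rfloor Q$.

Partition $\mathcal Z$ into $J_0\le C\sigma^{d/\min(s,1)}$ cubes on which every $f\in\mathcal F$ oscillates by at most $1/(8\sigma)$. Call a cube *heavy* if its $\mu$-mass is at least $1/(100J_0)$.

Use $(\Lambda-1)N$ covariates as a pilot. If the exponent defining $\Lambda$ is large, then with probability $0.98$ the pilot hits every heavy cube and, at one point of each, the average label is within $1/(8\sigma)$ of $f$. Choose $\hat f\in\mathcal F$ that fits these averages to the same accuracy. Then $u=\sigma(f-\hat f)$ satisfies $|u|\le1/2$ on the heavy cubes. Condition on such a pilot.

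Fix a smooth compactly supported $\varphi:\mathbb R\to[-1,1]$ equal to the identity on $[-\frac12,\frac12]$, and put $\tilde u=\varphi(u)$. At the other $N$ covariates, average $\sigma^2\le\Lambda$ labels, subtract $\hat f$, and multiply by $\sigma$. This gives a unit-noise source sample for $u$. It is within $0.01$ of a sample for $\tilde u$, since the non-heavy cubes have total $\mu$-mass at most $0.01$.

Apply Proposition 3 to $\tilde u$, with $\nu'$ in place of $\nu$. By the chain rule, $u-\tilde u$ and the functions $g_y$ built from $\tilde u$ have Hölder norm at most $C\sigma^{m+1}$. Also $\|u-\tilde u\|_\mu\le\sigma$. So (K1) and (K2) give
$$\|g_y-Lg_y\|_{\nu'}+\|u-\tilde u\|_{\nu'}\le C\kappa\sigma^{m+1}\Lambda^{-1/2}.$$
This is as small a constant as we need. By (F2), the output is close to a deployment sample for $u$ at noise level $\sigma$. Divide its labels by $\sigma$ and add $\hat f$. The total error is below $1/4$. ∎

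*Proof of Proposition 1.* Assume $D(h)<\infty$. Take $k(z,x)=\mathbf 1\{|z-x|\le h\}/\mu(\mathbb B_h(z))$, with $k=0$ where the denominator vanishes. Its bias is at most $\sqrt n\,h^s$, and its rows have $L^1$ norm at most one.

Cover $\mathbb B_h(x)$ by $C_d$ sets of diameter at most $h$. Each contributes at most one to $\int dQ(z)/Q(\mathbb B_h(z))$. The columns therefore have $L^1$ norm at most $C_d\,nD(h)/N$. Schur's test gives (K2). ∎

*Proof of Proposition 2.* Let $k_i$ be $\kappa$-admissible for $\mu_i=NP_i$, and put $\mu=\sum_i\alpha_i\mu_i$. Choose nonnegative versions of $p_i=\alpha_i\,d\mu_i/d\mu$ that sum to one everywhere. Define
$$k(z,x)=\sum_ip_i(x)k_i(z,x).$$
Its smoother is the $\alpha$-weighted average of the smoothers of the $k_i$. This gives (K1), and also
$$\|Lu\|_\nu\le\kappa\sum_i\alpha_i\|u\|_{\mu_i}\le\kappa\|u\|_\mu.$$
Convexity gives $H(k/\kappa)\le\sum_ip_iH(k_i/\kappa)$. Integrating against $\mu$ proves (K3), and integrating against $\nu$ proves (K4).

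Applying the resulting inequality to mixtures of mixtures shows that the sublevel sets are convex. The last assertion follows from Theorem 1. ∎
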